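# Local Variable Selection for Nonparametric Classification: Optimal Thresholds in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider classification with $d$ numerical and categorical predictors, where the predictors that affect the class probability may change from point to point. The aim is to identify them at all points simultaneously. We assume that at most $K$ predictors matter at any one point, that interactions involve at most $s$ numerical and $r$ categorical predictors, and that the class probability is $\beta$-Hölder in each numerical predictor. The design is unknown and may be dependent, but the conditional density of each predictor given the others must be bounded above and below. These bounds and the model parameters are fixed. The total number of relevant predictors is unrestricted.

We construct an algorithm that uses $O(d^{s+r}n^6)$ operations and, with probability at least $1-1/(nd)$, estimates every local importance score at every point with error of order $(\log(nd)/n)^{\beta/(2\beta+s)}$. It selects no irrelevant variable and misses no variable whose score exceeds a multiple of this rate. A lower bound shows that the order of the threshold is optimal. In this model, local selection is therefore possible whenever $\log d=o(n)$.

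*Keywords:* Local variable selection, Importance score, Hierarchical interaction, Dependent predictors, Minimax threshold

## 1. Introduction

In many classification problems the useful predictors differ between subjects. One group of patients may respond to two treatments and another group to two others. A single list of relevant variables can then be long, although few variables matter for any one subject. We study local variable selection: from $n$ observations on $d$ predictors, report for each point $x$ the predictors that affect the class probability at $x$.

The CATCH algorithm of Tang, Chen, Tsui and Doksum [18], which builds on EARTH [6], was designed for such hierarchical interactions. It measures the effect of a predictor inside tubes that restrict the other predictors, averages these local scores, and reshapes the tubes iteratively. Its consistency theorem assumes that the population scores vanish for the irrelevant variables and are large enough for the relevant ones. This leaves the main question open. When $d$ is large no tube can be narrow in all other directions, and with dependent predictors a wide tube need not remove confounding. Can local conditional importance be recovered at all, and how weak can it be?

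Existing methods for local selection use neighbourhoods that restrict all $d$ coordinates. The rodeo of Lafferty and Wasserman [14] allows $d=O(\log n/\log\log n)$, and the local lasso of Bertin and Lecué [2] allows $d=O(\log n)$. Related local fits appear in [1, 15]. Comminges and Dalalyan [5] allow exponentially many predictors, but select one global set whose size must be $O(\log n)$.

The closest model is that of Kohler, Krzyżak and Langer [13]. Their active variables vary over finitely many polytopes, and they bound the $L_2$ error of a least squares network for fixed $d$. Yang and Tokdar [20] and Jeong and Ročková [11] obtain $L_2$ rates for sums of sparse components and for piecewise smooth sparse functions. These results do not identify the variables that matter at a given point. We know of no earlier guarantee for local selection when $d\gg\log n$ and the total number of relevant variables is unrestricted.

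We determine the threshold for this problem and attain it in polynomial time. Suppose that at most $K$ variables matter at each point, that interactions involve at most $s$ numerical and $r$ categorical variables, and that the class probability is $\beta$-Hölder along numerical coordinates. Suppose also that each predictor has a conditional density, given the others, that is bounded above and below. With these parameters fixed, and under the non-degeneracy conventions of Section 2.2, the threshold has order

$$\psi_n=\left(\frac{\log(end)}{n}\right)^{\beta/(2\beta+s)}\tag{1.1}$$

whenever $\psi_n$ is small (Theorems 5.2 and 5.3). For $d$ polynomial in $n$, this is the uniform rate for estimating one function of $s$ known variables [17]. Thus the unknown and changing active set, the dependence between predictors, and the requirement of polynomial time together cost only a constant factor. The underlying error bound, Theorem 5.1, needs only that the class probability be uniformly close to a locally sparse piecewise polynomial.

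The algorithm uses tubes that restrict at most $s+r$ coordinates. Inside a tube it fits only those interactions that contain all the restricted coordinates. Everything else, including the confounding, is inherited from wider tubes by inclusion–exclusion. A thresholding step then halves the largest coefficient error, and the process is repeated.

Several ideas are borrowed. The iterated use of tubes comes from [6, 18]. Local fitting after subtracting a pilot estimate is the two-stage device of Horowitz and Mammen [8]. Bresler [4] and Klivans and Meka [12] use the conditional randomness of each variable to recover structure under dependence. Lemma 4.1 adapts a counting argument of Nisan and Szegedy [16], and Lemma 4.4 uses the maximal disjoint family argument of Erdős and Rado [7].

Section 2 defines the scores and the model. Section 3 gives the algorithm. Section 4 establishes properties of the model, and Section 5 proves consistency and optimality. The Appendix proves a sufficient condition for the model in terms of partial derivatives.

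## 2. Importance Scores and Locally Sparse Models

### 2.1. Local Importance Scores

Let $(X^{(i)},Y^{(i)})$, $i=1,\dots,n$, be i.i.d. copies of $(X,Y)$, with $Y\in\{0,1\}$ and $f(x)=P(Y=1\mid X=x)$. For more than two classes, the results apply to each class indicator. There are $d_1$ numerical predictors with values in $[0,1]$ and $d_2=d-d_1$ categorical predictors with values in $\{0,\dots,q-1\}$, $q\ge2$.

Write $x^{j\to u}$ for $x$ with its $j$th coordinate replaced by $u$. Write $(x_R,y_{-R})$ for the point that agrees with $x$ on $R$ and with $y$ elsewhere. Let $\mu$ be the uniform distribution on the predictor space, and let $\mu_R$ be the operator that averages the coordinates in $R$ uniformly. Put $L=\log(end)$.

**Definition 1.** The *local importance score* of variable $j$ at $x$, for a function $g$, is
$$\omega_j(g;x)=\sup_{u,u'}\,|g(x^{j\to u})-g(x^{j\to u'})|.$$
We write $\omega_j(x)=\omega_j(f;x)$. Variable $j$ is *relevant* if $\omega_j(x)>0$ for some $x$.

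This is the effect of $X_j$ in a tube of zero width through $x$, so it is free of confounding by the other predictors.

### 2.2. Locally Sparse Models

Fix $s\ge1$, $r\ge0$, $p=s+r$ and $K\ge p$. To avoid degenerate cases, assume $d_1\ge s$, and $r\ge1$ if $d_2\ge1$. A set of coordinates is *admissible* if it has at most $s$ numerical and at most $r$ categorical members.

**Definition 2.** A function $g$ belongs to $\mathcal G(s,r,K)$ if

1. it is a sum of functions, each depending on an admissible set of coordinates;
2. for every $x$, at most $K$ indices $j$ have $\omega_j(g;x)>0$.

The class $\mathcal F$ consists of the $[0,1]$-valued members of $\mathcal G(s,r,K)$ whose restriction $\phi$ to every line in a numerical coordinate direction satisfies
$$|\phi^{(k)}(u)-\phi^{(k)}(u')|\le H|u-u'|^{\beta-k},\qquad k=\lceil\beta\rceil-1 .$$
Here $\beta>0$ and $H>0$ are fixed.

Sparse additive and sparse interaction models lie in $\mathcal G$. The switching model of [18, Example 4.1] lies in $\mathcal G(2,1,3)$. For smooth functions, the bound on interactions follows from pointwise sparsity alone. We include the following auxiliary fact, with a proof in the Appendix.

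**Proposition 2.1.** *Let $f$ be continuously differentiable in the numerical coordinates. Suppose that at each $x$ at most $s$ partial derivatives are nonzero and at most $t$ categorical variables have $\omega_j(x)>0$. Then $f\in\mathcal G(s,t^2,s2^s+t)$.*

**Example 2.1.** Let $\varphi$ be smooth and supported in $(0,1)$, with $\int\varphi=0$ and $\sup|\varphi|=1$. For an integer $a\ge1$ and a small constant $\gamma>0$, put
$$f(x)=\tfrac12+\gamma a^{-\beta}\sum_{k=0}^{a-1}\varphi(ax_1-k)(2x_{k+2}-1).$$
This function is in $\mathcal F$ with $s=K=2$ and $r=0$. It has $a+1$ relevant variables. Under the uniform design, each of them is marginally independent of $Y$. Theorem 5.2 recovers all of them for $a$ up to a constant times $(n/L)^{1/(2\beta+2)}$.

**Remark 2.1.** *(Why sparsity is required everywhere.)* Let $X$ be uniform on $[0,1]^d$ with $2^d\ge4n$. If $f=1/2$ outside $[1/4,3/4]^d$, then the law of the sample is within total variation distance $n2^{-d}\le1/4$ of its law under $f\equiv1/2$.

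One such function is $1/2+\gamma(x_1-1/2)\prod_j\phi(x_j)$, where $\phi$ is a smooth cutoff supported in $[1/4,3/4]$ and equal to one on $[3/8,5/8]$. On $[3/8,5/8]^d$ it depends on $x_1$ alone. Another is $1/2+(1/4-\max_j|x_j-1/2|)_+$, which has at most one nonzero partial derivative almost everywhere. So neither sparsity near the point of interest nor sparsity of the gradient almost everywhere permits consistent selection when $d\gg\log n$.

### 2.3. Dependent Predictors

We assume the following condition.

**(D)** $X$ has a density $\rho$ with respect to $\mu$, and $\rho(x^{j\to u})\le\kappa\rho(x)$ for all $x,j,u$.

Up to the value of $\kappa$, this says that the conditional density of each predictor given the others is bounded above and below. It plays the role of the bound on nonparametric correlation in [18, Section 7].

Condition (D) holds for Markov random fields with bounded total interaction at each node. It is also preserved, with the same $\kappa$, under arbitrary mixtures. It therefore covers any number of unobserved population strata, provided each stratum satisfies it.

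For $|R|\le p$, (D) gives $\kappa^{-p}\rho\le\mu_R\rho\le\kappa^p\rho$. Since $\int(\mu_RG)\rho\,d\mu=\int G\,(\mu_R\rho)\,d\mu$, every $G\ge0$ satisfies
$$\kappa^{-p}\,EG(X)\le E(\mu_RG)(X)\le\kappa^p\,EG(X).\tag{2.1}$$

Constants $c,C$ may depend on $s,r,K,q,\kappa$ and the degree $\ell$ introduced below. In statements about $\mathcal F$ they may also depend on $\beta$ and $H$. They never depend on $n$, $d$, the mesh or the tolerance.

## 3. Local Variable Selection: The Tube Refinement Algorithm

### 3.1. Tubes and Coefficients

Fix integers $m\ge1$ and $\ell\ge0$. Divide each numerical axis into the cells $[k/m,(k+1)/m)$, closing the last one. Place $\ell+1$ nodes $(k+i/(\ell+1))/m$, $i=0,\dots,\ell$, in each cell. For a node $u$, let $e_u$ be the Lagrange polynomial of degree $\ell$ on its cell, extended by zero. On a categorical axis each level is both a cell and a node, and $e_u$ is its indicator.

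Let $V_j$ be the set of nodes on axis $j$. Then $0\in V_j$, $\sum_ue_u=1$ and $\sum_u|e_u|\le\Lambda$, where $\Lambda\ge1$ depends only on $\ell$. Let $\mathcal P_m$ be the tensor product of the $d$ spaces spanned by these functions.

**Definition 3.** A *label* $v$ consists of an admissible set $S(v)$ and a node $v_j\in V_j$ for each $j\in S(v)$. Put $e_v(x)=\prod_{j\in S(v)}e_{v_j}(x_j)$. The *tube* $Q_v$ is the set of $x$ for which $x_j$ lies in the cell of $v_j$ for all $j\in S(v)$. It is an *$R$-tube* if $S(v)=R$. An *index* is a label with no zero node. The empty label is allowed, with $e_\emptyset=1$.

There are at most $Cd^pm^s$ labels, and $\mu(Q_v)\ge q^{-r}m^{-s}$.

For indices, write $\gamma\succeq\alpha$ if $\gamma$ extends $\alpha$, and let $\gamma\setminus\alpha$ be the added part. Write $\gamma\succ\alpha$ if the extension is proper. With $R=S(\alpha)$, define the mixed difference
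$$D_\alpha g(y)=\sum_{T\subseteq R}(-1)^{|R\setminus T|}\,g(\alpha_T,0_{R\setminus T},y_{-R}).$$

On each axis, the constant $1$ and the $e_u$ with $u\neq0$ form a basis. Mixed differences over inadmissible sets annihilate $\mathcal G(s,r,K)$. Hence every $g\in\mathcal P_m\cap\mathcal G(s,r,K)$ has a unique expansion over indices, $g=\sum_\alpha\theta_\alpha e_\alpha$. Any such expansion satisfies
$$D_\alpha g=\theta_\alpha+\sum_{\gamma\succ\alpha}\theta_\gamma e_{\gamma\setminus\alpha},\qquad\theta_\alpha=D_\alpha g(0).\tag{3.1}$$

### 3.2. Trees

For admissible $R$, define a finite set $\mathcal T_R$ of *trees* recursively. It contains the constants $\pm1$. It also contains $\sum_{u\in V_j}e_u(x_j)w_u$ whenever $j\notin R$, the set $R\cup\{j\}$ is admissible, and all $w_u\in\mathcal T_{R\cup\{j\}}$. Let $\mathcal K_R$ be the convex hull of $\mathcal T_R$. Put
$$K_1=(1+\Lambda)^{K(\ell+2)^{p-1}},\qquad B=(1+\Lambda)^p(1+pK_1)^p.$$

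For an $R$-tube $Q$ and $\varepsilon>0$, define
$$\mathcal W_Q(\varepsilon)=\Big\{\sum_{v:\,S(v)=R,\ Q_v=Q}e_vw_v\ :\ w_v\in B\varepsilon\,\mathcal K_R\Big\}.$$
Its members lie in $\mathcal P_m$, vanish outside $Q$, and are bounded by $\Lambda^pB\varepsilon$.

### 3.3. The Algorithm

The inputs are the data, a tolerance $\delta\in(0,1]$, and $m,\ell,s,r,K$.

**(0) Initializing.** Put $\varepsilon_i=2^{i-1}\delta/K_1$. Let $I$ be the least integer with $\varepsilon_I\ge2^{p+1}$. Set $\hat\theta=0$.

**(1) Refinement loop.** For $i=I,I-1,\dots,1$, put $\varepsilon=\varepsilon_i$ and $\hat g=\sum_\alpha\hat\theta_\alpha e_\alpha$. Take $p+2$ unused blocks of $n_i=\lfloor2^{-i}n/(p+2)\rfloor$ observations, with empirical measures $\mathbb P_0,\dots,\mathbb P_{p+1}$. Do (a), (b) and (c).

**(a) Fitting in tubes.** For $k=0,\dots,p$ and each admissible $R$ of size $k$, form the offset
$$o_R=\sum_{T\subsetneq R}(-1)^{|R\setminus T|+1}\mu_{R\setminus T}\hat h_T,\qquad o_\emptyset=0.$$
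For each $R$-tube $Q$, find $\hat W_Q\in\mathcal W_Q(\varepsilon)$ that minimizes
$$\mathbb P_k\{Y-\hat g(X)-o_R(X)-W(X)\}^2$$
to within $\varepsilon\mu(Q)(m^s/n)^{1/2}$. Put $\hat h_R=o_R+\sum_Q\hat W_Q$.

**(b) Averaging.** For each index $\alpha$, put $\hat a_\alpha=\mathbb P_{p+1}D_\alpha(\hat g+\hat h_{S(\alpha)})$.

**(c) Thresholding.** Put $\tau_k=(\varepsilon/4)(1+2K_1)^{-k}$. For $k=p,\dots,0$ and each $\alpha$ with $|S(\alpha)|=k$, set
$$z_\alpha=\hat a_\alpha-\sum_{\gamma\succ\alpha}\theta'_\gamma\,\mathbb P_{p+1}e_{\gamma\setminus\alpha},\qquad\theta'_\alpha=z_\alpha1\{|z_\alpha|>\tau_k\}.$$
Then replace $\hat\theta$ by $\theta'$.

**(2) Selection.** Return $\hat f=\sum_\alpha\hat\theta_\alpha e_\alpha$, together with
$$\hat A(x)=\{j:\omega_j(\hat f;x)>2\delta\},\qquad\hat S=\bigcup_{\alpha:\hat\theta_\alpha\ne0}S(\alpha).$$

**Lemma 3.1.** *If $m^s\le n$ and $n_I\ge1$, then $\hat f$ and $\hat S$ can be computed in $Cd^pn^6$ arithmetic operations.*

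*Proof.* Solve each problem in (a) by the Frank–Wolfe method. After $N$ steps its error is at most $C\sup_{W,W'}\mathbb P_k(W-W')^2/N\le C\varepsilon^2/N$ [10, Theorem 1]. Since $\varepsilon<2^{p+2}$, $Cn$ steps suffice.

Each step maximizes a linear form $\sum_ib_iW(X^{(i)})$ over $\mathcal W_Q(\varepsilon)$. This is done exactly by backward recursion over labels:
$$\Phi(v)=\max\Big\{\big|\textstyle\sum_ib_ie_v(X^{(i)})\big|,\ \max_j\sum_{u\in V_j}\Phi(v,u)\Big\}.$$
Here $(v,u)$ extends $v$ by the node $u$ on axis $j$, and $j$ ranges over admissible extensions.

At level $k$ there are at most $Cd^kn$ tubes, and each involves at most $Cd^{p-k}n$ labels. The fits in one round therefore cost $Cd^pn^4$.

A tree has at most $Cn$ leaves, so each $\hat h_R$ is a combination of at most $Cn^3$ products $e_v$. The operators $\mu_T$ act on such products explicitly. Evaluating the offsets and carrying out (b) and (c) costs $Cd^pn^5$, because each index extends at most $2^p$ others. Finally, $I\le\log_2n$. □

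**Remark 3.1.** The factor $d^s$ is the cost of examining all $s$-way interactions. The model contains smooth versions of noisy parities of $s$ variables, for which no $d^{o(s)}$ algorithm is known; see [19]. Our constants grow very rapidly with $p$ and $K$, and we make no claim about practical performance.

## 4. Properties of Locally Sparse Models

A *grid of width $a$* is a product $G=\prod_jG_j$ of nonempty sets with $|G_j|\le a$. Let $U$ be uniform on $G$.

**Lemma 4.1.**

*(i) If $\phi$ is a sum of functions of at most $k$ coordinates and is not identically zero on $G$, then $P(\phi(U)\ne0)\ge a^{-k}$.*

*(ii) If $g\in\mathcal G(s,r,K)$, then*
$$J(G)=\{j:\omega_j(g;y)>0\text{ for some }y\in G\}$$
*has at most $Ka^{p-1}$ members.*

*Proof.* (i) Use induction on $k$. The claim is clear if $\phi$ is constant on $G$, which covers $k=0$. Otherwise, for some $j$ and $u,u'\in G_j$, the difference $\phi(y^{j\to u})-\phi(y^{j\to u'})$ is not identically zero on $G$. It does not involve $y_j$ and is a sum of functions of at most $k-1$ coordinates. So it is nonzero at $U$ with probability at least $a^{1-k}$. On that event, at least one value of $U_j$ makes $\phi(U)\ne0$.

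(ii) For $j\in J(G)$, some difference $g(y^{j\to u})-g(y^{j\to u'})$ is not identically zero on $G$. By (i), $P(\omega_j(g;U)>0)\ge a^{1-p}$. The sum of these probabilities over $j$ is at most $K$. □

**Lemma 4.2 (Approximation).** *Let $f\in\mathcal F$ and $\beta\le\ell+1$. Let $g\in\mathcal P_m$ interpolate $f$ on $\prod_jV_j$. Then $g\in\mathcal G(s,r,K(\ell+2)^{p-1})$, $g$ depends only on relevant variables, and $\|f-g\|_\infty\le Cm^{-\beta}$.*

*Proof.* Interpolation maps a function of $x_S$ to a function of $x_S$. This gives the first condition of Definition 2 and the claim about relevant variables.

Fix $x$, and let $G_j$ consist of $x_j$ and the nodes in its cell. The set $J=J(G)$, formed for $f$, has at most $K(\ell+2)^{p-1}$ members. If $j\notin J$, then $f$ is constant on each line in direction $j$ through a point of $G$. Hence $\omega_j(g;x)=0$, which gives the second condition.

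On $G$, the function $f$ depends only on the coordinates in $J$. Therefore $g(x)=(\prod_{j\in J}\Pi_j)f(x)$, where $\Pi_j$ is interpolation along axis $j$. We have $\|\Pi_j\|\le\Lambda$. Taylor's theorem gives $\|\Pi_jf-f\|_\infty\le(1+\Lambda)Hm^{-\beta}$, and this error is zero for categorical $j$. Telescoping over $J$ completes the proof. □

**Lemma 4.3 (Bounded overlap).** *Let $g=\sum\theta_\alpha e_\alpha\in\mathcal P_m\cap\mathcal G(s,r,K)$ and $\mathcal A_0=\{\alpha:\theta_\alpha\neq0\}$. For every $x$ and every index $\alpha$,*
$$\sum_{\gamma\in\mathcal A_0}|e_\gamma(x)|\le K_1,\qquad\sum_{\gamma\in\mathcal A_0,\ \gamma\succeq\alpha}|e_{\gamma\setminus\alpha}(x)|\le K_1.\tag{4.1}$$

*Proof.* Let $G_j$ consist of $0$ and the nodes in the cell of $x_j$. Suppose that $\gamma\in\mathcal A_0$, $e_\gamma(x)\ne0$ and $j\in S(\gamma)$. By (3.1), $\theta_\gamma$ is a signed sum of differences $g(y^{j\to\gamma_j})-g(y)$ with $y\in G$. One of them is nonzero, so $j\in J(G)$.

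The first sum is therefore at most $(1+\Lambda)^{|J(G)|}$, which is at most $K_1$ by Lemma 4.1. For the second sum, apply the first bound at $(\alpha_{S(\alpha)},x_{-S(\alpha)})$. □

The next lemma shows that bounded overlap forces a hierarchical structure. This is what allows a convex fit with no loss in rate.

**Lemma 4.4 (Tree representation).** *Let $R$ be admissible. Let $\mathcal B$ be a family of indices $\gamma$ such that $S(\gamma)\cap R=\emptyset$ and $S(\gamma)\cup R$ is admissible. Suppose that $\sum_{\gamma\in\mathcal B}|e_\gamma|\le K_1$ everywhere. If all $|\eta_\gamma|\le1$, then*
$$\sum_{\gamma\in\mathcal B}\eta_\gamma e_\gamma\in(1+pK_1)^{p-|R|}\mathcal K_R.$$

*Proof.* Use downward induction on $|R|$. If $|R|=p$, only the empty index can occur, and the claim holds.

Otherwise, choose a maximal subfamily of nonempty indices whose sets $S(\gamma)$ are pairwise disjoint. There is a point at which all the corresponding $e_\gamma$ equal one, so the subfamily has at most $K_1$ members. The union $J$ of their sets has at most $pK_1$ elements. By maximality, $J$ meets $S(\gamma)$ for every nonempty $\gamma\in\mathcal B$.

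Assign each such $\gamma$ to one $j\in J\cap S(\gamma)$. Consider the indices assigned to $j$ that have $\gamma_j=u$, and delete coordinate $j$ from each. The resulting family satisfies the hypotheses for $R\cup\{j\}$; the overlap bound follows by setting $x_j=u$. Thus
$$\sum_{\gamma\in\mathcal B}\eta_\gamma e_\gamma=\eta_\emptyset+\sum_{j\in J}\sum_{u\in V_j}e_u(x_j)w_{j,u},\qquad w_{j,u}\in(1+pK_1)^{p-|R|-1}\mathcal K_{R\cup\{j\}},$$
with $\eta_\emptyset=0$ if the empty index is absent.

A product of convex hulls is the convex hull of the product. So each inner sum lies in $(1+pK_1)^{p-|R|-1}\mathcal K_R$. Add these at most $pK_1$ terms and the constant. □

Finally we record how (D) transfers errors between tubes. For admissible $R$, put
$$N_R(G)=\sup_xE\,G(x_R,X_{-R})^2 .$$
When $G$ depends on the data, the expectation is over an independent copy of $X$ only.

**Lemma 4.5.** *Under (D), for $T\subseteq R$ and every $R$-tube $Q$:*

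*(i) $E[1_QG^2]\le\kappa^p\mu(Q)N_R(G)$;*

*(ii) $N_R(\mu_{R\setminus T}G)\le\kappa^pN_T(G)$;*

*(iii) if $G\in\mathcal P_m$, then $N_R(G)\le C\max_{Q}E[1_QG^2]/\mu(Q)$, the maximum being over $R$-tubes.*

*Proof.* For (i), apply (2.1) to $1_QG^2$. For (ii), use Jensen's inequality and apply (2.1), with the set $R\setminus T$, to $y\mapsto G(x_T,y_{-T})^2$.

For (iii), norms on polynomials of fixed degree in at most $p$ variables are equivalent. After rescaling the cell, this gives, for $x\in Q$,
$$G(x_R,y_{-R})^2\le C\mu(Q)^{-1}\mu_R(1_QG^2)(y).$$
Set $y=X$, take expectations and use (2.1). □

## 5. Consistency and Optimality

### 5.1. One Round of Refinement

**Lemma 5.1.** *Assume (D). Let $g=\sum\theta_\alpha e_\alpha\in\mathcal P_m\cap\mathcal G(s,r,K)$, with $\|g\|_\infty\le2$ and $\mathcal A_0=\{\alpha:\theta_\alpha\ne0\}$. Suppose that, at the start of round $i$, $\hat\theta$ vanishes outside $\mathcal A_0$ and $\|\hat\theta-\theta\|_\infty\le\varepsilon=\varepsilon_i$. There is a constant $c_1\in(0,1]$ such that, if*
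$$\lambda:=\max\{\|f-g\|_\infty,\ (m^sL/n_i)^{1/2}\}\le c_1\varepsilon,$$
*then the following holds with conditional probability at least $1-(end)^{-2}$, given the earlier rounds: $\theta'$ vanishes outside $\mathcal A_0$, and $\|\theta'-\theta\|_\infty\le\varepsilon/2$.*

*Proof.* Throughout, $\lambda\le\varepsilon<2^{p+2}$. Put $h=g-\hat g$ and $\Delta_R=\hat h_R-h$. By (4.1), $\|h\|_\infty\le K_1\varepsilon$ and $\|\hat g\|_\infty\le C$. By induction on $|R|$, the functions $o_R$, $\hat h_R$ and $\Delta_R$ lie in $\mathcal P_m$ and are bounded by $C\varepsilon$.

*Step 1: the target in a tube.* Let
$$W_R=\prod_{j\in R}(\mathrm{Id}-\mu_{\{j\}})h=\sum_{T\subseteq R}(-1)^{|R\setminus T|}\mu_{R\setminus T}h.\tag{5.1}$$
The operator in (5.1) annihilates $e_\gamma$ unless $S(\gamma)\supseteq R$. Hence, for a label $v$ with $S(v)=R$,
$$W_R(v,\cdot)=\sum_{\alpha:\,S(\alpha)=R}\ \prod_{j\in R}\big\{e_{\alpha_j}(v_j)-\mu_{\{j\}}e_{\alpha_j}\big\}\,D_\alpha h.$$
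The absolute values of the weights sum to at most $(1+\Lambda)^p$. By (3.1), (4.1) and Lemma 4.4, $D_\alpha h\in(1+pK_1)^p\varepsilon\,\mathcal K_R$. So $W_R(v,\cdot)\in B\varepsilon\mathcal K_R$. It follows that $1_QW_R\in\mathcal W_Q(\varepsilon)$ for every $R$-tube $Q$.

*Step 2: the error of the offset.* Put $M_{-1}=0$, and let $M_k$ be the maximum of $N_R(\Delta_R)$ over admissible $R$ with $|R|\le k$. Fix $R$ of size $k$ and an $R$-tube $Q$, and condition on blocks $0,\dots,k-1$.

The response $Z=Y-\hat g(X)-o_R(X)$ is bounded by $C$. It satisfies $E(Z\mid X)=W_R(X)+b(X)$, where, by (5.1),
$$b=(f-g)+(h-W_R-o_R)=(f-g)+\sum_{T\subsetneq R}(-1)^{|R\setminus T|}\mu_{R\setminus T}\Delta_T.$$
Lemma 4.5(i) and (ii) give
$$E[1_Qb^2]\le C\mu(Q)(\lambda^2+M_{k-1}).\tag{5.2}$$

*Step 3: sampling error.* Let
$$\Gamma=\sup_{W\in\mathcal W_Q(\varepsilon)}|(\mathbb P_k-E)(W^2-2ZW)|.$$
We use symmetrization, contraction, and the inequalities of Bernstein and Talagrand [3, Chapters 2, 11 and 12].

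Every $W\in\mathcal W_Q(\varepsilon)$ is a convex combination of functions $B\varepsilon\sum_v\pm e_v$, where the sum runs over the leaves of the trees. Each split multiplies the total $\mu$-measure of the leaf tubes by at most $\ell+1$. Hence $\sum_v\mu(Q_v)\le(\ell+1)^p\mu(Q)$.

The map $w\mapsto w^2-2Zw$ vanishes at zero and is $C$-Lipschitz on the relevant range. With independent signs $\xi$ attached to the observations, symmetrization and contraction give
$$E\Gamma\le C\varepsilon\mu(Q)\,E\max_v\frac{|\mathbb P_k(\xi e_v)|}{\mu(Q_v)}.$$
By (2.1), each variable $\xi e_v(X)/\mu(Q_v)$ has variance at most $Cm^s$. It is also bounded by $Cm^s$. The logarithm of the number of labels is at most $CL$. Bernstein's maximal inequality thus bounds the expected maximum by
$$C\{(m^sL/n_i)^{1/2}+m^sL/n_i\}\le C\lambda.$$

The functions $W^2-2ZW$ are bounded by $C\varepsilon$ and have variance at most $C\varepsilon^2\mu(Q)$. Talagrand's inequality gives, with probability at least $1-e^{-u}$,
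$$\Gamma\le C\{E\Gamma+\varepsilon(\mu(Q)u/n_i)^{1/2}+\varepsilon u/n_i\}.$$
Take $u$ to be a large multiple of $L$, and note that $L/n_i\le C\lambda^2\mu(Q)$. A union bound over all levels and tubes shows that, outside an event of probability $(end)^{-2}/2$, every one of these suprema satisfies
$$\Gamma\le C\lambda\varepsilon\mu(Q).\tag{5.3}$$

*Step 4: passing to narrower tubes.* For $W\in\mathcal W_Q(\varepsilon)$, the expectation $E(W^2-2ZW)$ differs from $E[1_Q(W-W_R-b)^2]$ by a term that does not depend on $W$. Compare $\hat W_Q$ with $1_QW_R$. By (5.3) and the optimization tolerance,
$$E[1_Q(\hat W_Q-W_R-b)^2]\le E[1_Qb^2]+C\lambda\varepsilon\mu(Q).$$
On $Q$ we have $\Delta_R=(\hat W_Q-W_R-b)+(f-g)$. Thus (5.2) and Lemma 4.5(iii) yield $M_k\le C(\lambda\varepsilon+M_{k-1})$. After $p+1$ levels,
$$M_p\le C\lambda\varepsilon.\tag{5.4}$$

*Step 5: recovering the coefficients.* Put $a_\alpha=\mathbb P_{p+1}D_\alpha g$. Then $\hat a_\alpha-a_\alpha=\mathbb P_{p+1}D_\alpha\Delta_{S(\alpha)}$. Given the earlier blocks, its mean is at most $2^pM_p^{1/2}$ in absolute value, and its summands are bounded by $C\varepsilon$.

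By (5.4), Hoeffding's inequality and a union bound, outside a further event of probability $(end)^{-2}/2$,
$$\max_\alpha|\hat a_\alpha-a_\alpha|\le C(\lambda\varepsilon)^{1/2}+C\varepsilon\lambda\le C'(\lambda\varepsilon)^{1/2}.$$
Choose $c_1$ so that the right side is at most $\tau_p$.

We claim that $|z_\alpha-\theta_\alpha|\le\tau_k$ whenever $|S(\alpha)|=k$. For a given $\alpha$, this bound implies that $\theta'_\alpha=0$ if $\theta_\alpha=0$, and that $|\theta'_\alpha-\theta_\alpha|\le2\tau_k$. By (3.1),
$$z_\alpha-\theta_\alpha=(\hat a_\alpha-a_\alpha)-\sum_{\gamma\succ\alpha}(\theta'_\gamma-\theta_\gamma)\,\mathbb P_{p+1}e_{\gamma\setminus\alpha}.$$
For $k=p$ the sum is empty. For $k<p$, downward induction shows that only $\gamma\in\mathcal A_0$ contribute, each with $|\theta'_\gamma-\theta_\gamma|\le2\tau_{k+1}$. By (4.1), the total error is at most $\tau_p+2K_1\tau_{k+1}\le\tau_k$. This proves the claim. Since $2\tau_0=\varepsilon/2$, the lemma follows. □

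### 5.2. Uniform Accuracy

**Theorem 5.1.** *There is $c_0>0$, depending only on $s,r,K,q,\ell,\kappa$, with the following property. Assume (D) and $0<\delta\le1$. Suppose that some $g\in\mathcal P_m\cap\mathcal G(s,r,K)$ satisfies*
$$\max\big\{\|f-g\|_\infty,\ (m^sL/n)^{1/2}\big\}\le c_0\delta.\tag{5.5}$$
*Then $\hat f$ and $\hat S$ are computed in $Cd^pn^6$ operations. With probability at least $1-1/(nd)$, we have $\|\hat f-f\|_\infty\le\delta$, and $\hat S$ contains only variables on which $g$ depends.*

*Proof.* Take $c_0\le1/2$. Then $m^s\le n$ and $\|g\|_\infty\le2$. So $\|\theta\|_\infty\le2^{p+1}\le\varepsilon_I$, and $\hat\theta=0$ is a valid start for Lemma 5.1.

We have $2^I<2^{p+3}K_1/\delta$, and (5.5) gives $n\ge(c_0\delta)^{-2}$. For small $c_0$, therefore, $2^{-I}n/(p+2)\ge1$. Hence $n_i\ge1$ and $n_i\ge2^{-i-1}n/(p+2)$ in every round. The rounds use at most $n$ observations in total, and Lemma 3.1 applies.

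In round $i\ge1$,
$$\frac{\lambda}{\varepsilon_i}\le\frac{c_0\delta\{2^{i+1}(p+2)\}^{1/2}}{2^{i-1}\delta/K_1}\le2c_0K_1(p+2)^{1/2},$$
which is at most $c_1$ for small $c_0$. Apply Lemma 5.1 in each of the $I\le n$ rounds. With probability at least $1-1/(nd)$, the final $\hat\theta$ vanishes outside $\mathcal A_0$ and is within $\varepsilon_0=\delta/(2K_1)$ of $\theta$.

By (4.1), $\|\hat f-g\|_\infty\le\delta/2$, so $\|\hat f-f\|_\infty\le\delta$. Finally, $\theta_\alpha\ne0$ implies that $g$ depends on every coordinate in $S(\alpha)$. □

### 5.3. Type I and Type II Consistency

Following [18], a type I error is the selection of an irrelevant variable and a type II error is the omission of a relevant one. The next theorem controls both, locally and globally.

**Theorem 5.2.** *Assume (D) and $f\in\mathcal F$, and fix $\ell\ge\beta-1$. Run the algorithm with $K(\ell+2)^{p-1}$ in place of $K$, and with*
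$$m=\big\lfloor(c_0^2\delta^2n/L)^{1/s}\big\rfloor,$$
*where $c_0$ is the corresponding constant from Theorem 5.1. There is a constant $A$ such that, if $A\psi_n\le\delta\le1$, the running time is at most $Cd^pn^6$ and the following hold together with probability at least $1-1/(nd)$.*

*(a) For all $x$ and $j$, $|\omega_j(\hat f;x)-\omega_j(x)|\le2\delta$. For all $x$,*
$$\{j:\omega_j(x)>4\delta\}\subseteq\hat A(x)\subseteq\{j:\omega_j(x)>0\}.$$

*(b) $\hat S$ contains no irrelevant variable, and it contains every $j$ with $\sup_x\omega_j(x)>2\delta$.*

*(c) If $\beta>1$ and $\delta=A\psi_n$, then for all $x$ and all numerical $j$,*
$$|\partial_j\hat f(x)-\partial_jf(x)|\le C\psi_n^{1-1/\beta}.$$
*Here $\partial_j\hat f$ is the derivative of the polynomial piece containing $x$.*

*Proof.* Note that $\psi_n^2n/L=\psi_n^{-s/\beta}$. If $A\ge1/c_0$, then $\psi_n\le1$ and $m\ge\psi_n^{-1/\beta}/2$. Let $g$ be the interpolant of Lemma 4.2. Then $\|f-g\|_\infty\le C\psi_n\le c_0\delta$ for $A$ large enough, so (5.5) holds.

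By Theorem 5.1, $\|\hat f-f\|_\infty\le\delta$ and $\hat S$ contains only relevant variables. This gives (a). If $j\notin\hat S$, then $\omega_j(\hat f;\cdot)\equiv0$, so $\sup_x\omega_j(x)\le2\delta$. This gives (b).

For (c), $m$ has order $\psi_n^{-1/\beta}$. Along the line through $x$ in direction $j$, let $\pi$ be the Taylor polynomial of $f$ at $x_j$ of degree $\lceil\beta\rceil-1$. On the cell containing $x_j$ we have $|\hat f-\pi|\le\delta+Hm^{-\beta}$. Markov's inequality for polynomials bounds the derivative of $\hat f-\pi$ by $2\ell^2m(\delta+Hm^{-\beta})$. This is at most $C\psi_n^{1-1/\beta}$. □

**Remark 5.1.** For a given tolerance $\delta$, the algorithm does not use $\beta$, $H$ or $\rho$. It uses only $\ell$ and the bounds $s,r,K,\kappa$.

**Remark 5.2.** If every relevant variable has $\sup_x\omega_j(x)>2\delta$, then $\hat S$ is exactly the relevant set on the event of Theorem 5.2. No marginal effects and no heredity of interactions are needed. On the same event, the classifier $1\{\hat f>1/2\}$ uses only the variables in $\hat S$ and agrees with the Bayes rule wherever $|f-1/2|>\delta$.

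### 5.4. Optimality of the Threshold

**Theorem 5.3.** *Let $X$ have law $\mu$, and put $\bar\psi_n=\min(\psi_n,1)$. There is $c>0$ with the following property. For every selection procedure $\tilde S$, there is an $f\in\mathcal F$ under which, with probability at least $1/3$, $\tilde S$ either contains an irrelevant variable or omits a variable with*
$$\sup_x\omega_j(x)\ge c\bar\psi_n.$$
*For $\beta>1$, the same holds with this condition replaced by $\sup_x|\partial_jf(x)|\ge c\bar\psi_n^{1-1/\beta}$.*

*Proof.* Let $a=\lceil(n/L)^{1/(2\beta+s)}\rceil+1$. Then $2\le a\le3\bar\psi_n^{-1/\beta}$ and $na^{-2\beta-s}\le L$. Number the numerical coordinates first, and take $\varphi$ as in Example 2.1. Consider the functions
$$f_\nu(x)=\tfrac12+\gamma a^{-\beta}\,\zeta(x)\prod_{i\in\{1,\dots,s-1,j\}}\varphi(ax_i-k_i).$$
Here $s\le j\le d_1$ and each $k_i\in\{0,\dots,a-1\}$. The factor $\zeta$ is either $1$ or $1\{x_l=0\}-1\{x_l=1\}$ for a categorical coordinate $l$. The subscript $\nu$ ranges over these $M=(d_1-s+1)(d_2+1)a^s$ choices.

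For a small constant $\gamma$, every $f_\nu$ lies in $\mathcal F$. Its variable $j$ has $\sup_x\omega_j(x)\ge\gamma a^{-\beta}$ and $\sup_x|\partial_jf_\nu(x)|\ge c\gamma a^{1-\beta}$.

The functions $f_\nu-1/2$ are orthogonal in $L_2(\mu)$, and their squared norms are at most $\gamma^2a^{-2\beta-s}$. Relative to $f_0\equiv1/2$, one observation has likelihood ratio $1+2(2Y-1)(f_\nu(X)-1/2)$. The chi-square divergence of the uniform mixture of the $n$-sample laws from the null law is therefore
$$\frac1{M^2}\sum_\nu\Big\{\big(1+4\|f_\nu-\tfrac12\|_{L_2(\mu)}^2\big)^n-1\Big\}\le\frac{e^{4\gamma^2L}-1}{M}.$$

We have $d\le sM$, $\log(n/L)\le(2\beta+s)\log M$, $\log L\le L/2$ and $M\ge2$. Hence
$$L=1+\log d+\log(n/L)+\log L\le C\log M+L/2,$$
so $L\le2C\log M$. For small $\gamma$, the divergence is at most $(M^{1/9}-1)/M\le1/9$. The total variation distance is then at most $1/6$.

The test that rejects $f_0$ when $\tilde S\ne\emptyset$ thus has error probabilities summing to at least $5/6$. One of them exceeds $1/3$. Under $f_0$, rejection means that an irrelevant variable was selected. Under $f_\nu$, acceptance means that variable $j$ was omitted. □

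A local selector gives a global one by taking the union over $x$. So the orders in all three parts of Theorem 5.2 are optimal. In particular, the threshold can tend to zero if and only if $\log d=o(n)$. The functions $f_\nu$ are smooth and depend on at most $s$ numerical variables and one categorical variable. The lower bound therefore also applies to the subclass in Proposition 2.1, with $t\ge1$ when $d_2\ge1$.

## Appendix

### Proof of Proposition 2.1

For a box $Q\subset\mathbb R^k$, let $D_Q\phi$ be the mixed difference of $\phi$, that is, the alternating sum of its values at the vertices. It is additive when $Q$ is subdivided into a grid of boxes.

*Claim.* If $\phi\in C^1(Q)$ and $\prod_{j=1}^k\partial_j\phi\equiv0$, then $D_Q\phi=0$.

We use induction on $k$. The case $k=1$ is clear. Write $Q=[a,b]\times Q'$, fix $u\in[a,b]$, and put $w(y)=\partial_1\phi(u,y)$. It suffices to prove that $D_{Q'}w=0$ and then integrate over $u$.

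Suppose $w(y_0)\ne0$. Then $\partial_1\phi\ne0$ on a product $O_1\times O$ of relative neighbourhoods of $u$ and $y_0$. Let $Q''\subset O$ be a box. For $u'\in O_1$ and any polynomial $\Psi$, the induction hypothesis applies to $\Psi(\phi(u',\cdot))$ on $Q''$. Any function on a finite set of reals extends to a polynomial. So $D_{Q''}$ annihilates every function that is constant on the blocks of the partition of the vertices of $Q''$ into level sets of $\phi(u',\cdot)$.

Choose $u_i\to u$, with $u_i\neq u$, along which this partition does not change. By continuity, $\phi(u,\cdot)$ is constant on its blocks. So are the difference quotients, and so is their limit $w$. Consequently $D_{Q''}w_\eta=0$, where $w_\eta=w1\{|w|>\eta\}$ and $\eta>0$.

If instead $w(y_0)=0$, then $w_\eta$ vanishes near $y_0$. Thus every point of $Q'$ has a neighbourhood in which all mixed differences of $w_\eta$ vanish. Compactness and additivity give $D_{Q'}w_\eta=0$. Letting $\eta\to0$ proves the claim.

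By the claim, every mixed difference of $f$ in $s+1$ numerical coordinates vanishes.

Now restrict $f$ to two levels of each of some categorical coordinates, with all other coordinates fixed. The indicator of any level set is a Boolean function of sensitivity at most $t$: at each point, at most $t$ single-coordinate changes alter its value. By Huang's theorem [9], such a function has degree at most $t^2$. The restriction of $f$ is a linear combination of these indicators. Hence every mixed difference of $f$ in more than $t^2$ categorical coordinates vanishes.

In the expansion
$$f(x)=\sum_S\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(x_T,0_{-T}),$$
only sets $S$ with at most $s$ numerical and at most $t^2$ categorical members therefore survive. This is the first condition of Definition 2.

For the second condition, fix $x$ and let $J$ be the set of numerical $j$ with $\omega_j(x)>0$. For $j\in J$, choose $y_j$ with $\partial_jf(x^{j\to y_j})\ne0$. Take the grid with $G_j=\{x_j,y_j\}$ for $j\in J$ and $G_j=\{x_j\}$ otherwise.

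The components in the expansion above are continuously differentiable. So, with the categorical coordinates fixed, $\partial_jf$ is a sum of functions of at most $s$ coordinates. Lemma 4.1(i) gives $P(\partial_jf(U)\ne0)\ge2^{-s}$ for $j\in J$. These probabilities sum to at most $s$, so $|J|\le s2^s$. Adding the at most $t$ categorical variables completes the proof. □
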